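# Three Neurons: Collapse of Per-Neuron Forward-Only Learning with Applications to LightTune

Claude

*Autonomous unpublished manuscript*

**Abstract.** LightTune, the forward-only fine-tuning method of Ali and Penna, applies a quadratic loss to each neuron separately. We ask how many different neurons such training leaves. For log-concave features and a large enough goodness threshold, the answer for the first layer depends only on the label encoding: the nonzero stationary neurons correspond one-to-one to the nonempty faces of the convex hull of the label codes. LightTune's scalar encoding therefore gives three, for every width, feature dimension and number of labels. Under label noise, error-triggered stochastic gradient descent (SGD) drives every first-layer neuron, from any initialization, toward zero or one of three common trajectories. For two labels and symmetric features, we prove the bound on stationary neurons at LightTune's own threshold $T=9$. Consequently, every stationary network, however wide or deep, is at chance level on continuous XOR.

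## I. Introduction

Forward-only learning is attractive on devices that cannot afford backpropagation. The forward-forward (FF) algorithm [2] gives each layer a loss that depends on the sum of its squared activations. LightTune [1] goes further and gives each neuron a loss. It also replaces the Softplus function by a quadratic, appends the label as a single number, and updates only after a large error.

The neurons of a LightTune layer thus solve the same problem on the same samples, and differ only in their initialization. The problem is nonconvex, so one might expect different initializations to find different useful features. We determine how many they can find.

**Contributions.**

1) We show that online fine-tuning collapses the first layer onto at most one nonzero neuron per face of the label polytope (Theorem 1). The result is global in the initialization, allows drifting labels, and has constants independent of width and depth.

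2) We classify all stationary first-layer neurons of the offline population loss (Theorem 2). The number of faces is the exact count.

3) We derive limits on accuracy that later layers cannot repair. In an outage prediction task, fine-tuning takes a Bayes-optimal network to one whose accuracy at any fixed margin is at most about $1/2$.

**Organization.** Section II recalls the algorithm and earlier work. Section III constructs the limiting neurons. Section IV states the theorems, Section V applies them, and Section VI concludes. The main proofs are in the appendices.

## II. Background and Related Work

### A. The Per-Neuron FF Update

Let $x\in\mathbb R^d$ be the feature vector. Labels $k\in\{1,\dots,C\}$, $C\ge2$, have distinct codes $y_k\in\mathbb R^\ell$. LightTune uses $\ell=1$.

- **Inference.** Put $z_k=(x,y_k,1)$. A first-layer neuron outputs $(\theta\cdot z_k)_+$. The goodness $G(x,k)$ is the squared norm of the last layer of a ReLU network. The prediction maximizes it over $k$, with ties broken in a fixed order.
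- **Loss.** Let $h_+$ and $h_-$ be a neuron's outputs on the true label $k_+$ and a negative label $k_-\ne k_+$. Up to a constant, its loss in [1, Eq. (6)] is
$$(h_+^2-T-2)^2+(h_-^2-T+2)^2 .$$
The layer loss is the average over its $M$ neurons.
- **Trigger.** An update occurs when the prediction error is at least $\delta$. We write $\chi^{(t)}$ for its indicator. Offline, $\chi^{(t)}=1$.

From now on, first-layer parameters are measured in units of $\sqrt T$. Define
$$\varepsilon=2/T,\qquad \varphi_\tau(p)=p_+^3-\tau p_+ .$$
SGD with learning rate $\alpha_t$ has effective step $\eta_t=4T\alpha_t/M$ and reads
$$\theta^{(t+1)}=\Pi\Big[\theta^{(t)}-\eta_t\chi^{(t)}\sum_{\pm}\varphi_{1\pm\varepsilon}(\theta^{(t)}\cdot z_{k_\pm})\,z_{k_\pm}\Big].\tag{1}$$
Here $\Pi$ projects onto a ball $|\theta|\le B$. Bounded parameters are assumed in [1, Assumption 2]. When that assumption holds, $\Pi$ is never active for large $B$.

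### B. Related Work

1) **FF Theory.** The analysis in [1] concerns error frequencies under an assumed gradient lower bound, and we do not use it. Wu, Liu and Chen [3] treat layer-level losses. They prove convergence to an error plateau near initialization, and give conditions under which the representations of different inputs merge with depth. Giannitrapani and Frezza [4] interpret goodness as a likelihood-ratio statistic.

2) **Width Collapse.** Small initialization [5] and weight decay [6] can concentrate ReLU neurons on finitely many directions. The bounds on their number depend on the training set. Gradient noise can also attract SGD to subnetworks with duplicate neurons [7].

3) **Simple Targets.** Cheridito et al. [8] use a quadratic Lyapunov function to prove convergence for constant targets. Vardi, Yehudai and Shamir [9] classify the critical points of a biased neuron fitted to a teacher neuron. Our starting point, the distance to a constant neuron, is in this spirit. Our targets, however, depend arbitrarily on $x$, and that distance need not decrease.

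4) **Adaptive Algorithms.** The loss is a rectified version of Godard's constant-modulus cost [10]. Multi-output versions of that cost add a decorrelation penalty to keep outputs from recovering the same source [11]. Our use of one scale per subspace dimension is inspired by boundedness arguments for the perceptron and for products of projections [12], [13].

**Our Work.** We obtain an exact neuron count that does not depend on the task or the feature dimension, together with a global theorem for the stochastic iteration. Neither small initialization nor weight decay is needed. We know of no earlier result of either kind for an FF loss.

## III. Faces and Prototype Neurons

**Definition 1 (Face).** A nonempty set $I$ of labels is a *face* if some affine function vanishes at $y_k$ for $k\in I$ and is negative at the other codes. Let $n$ be the number of faces.

These sets correspond to the nonempty faces of $\operatorname{conv}\{y_k\}$. Scalar codes have $n=3$: the smallest label, the largest label, and all labels. One-hot codes have $n=2^C-1$.

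For a nonempty label set $I$, put
$$U_I=\mathbb R^d\times\operatorname{span}\{(y_k,1):k\in I\},$$
and put $U_\emptyset=\{0\}$. Let $P_I$ and $Q_I$ be the orthogonal projections onto $U_I$ and $U_I^\perp$. Let $\theta_*=(0,0,1)$ be the neuron with constant output $1$.

**Definition 2 (Prototypes).** For each face $I$, let
$$\Omega_I=\{\vartheta\in U_I:|\vartheta-P_I\theta_*|\le3r\},$$
where $r$ is fixed in Section IV-B. Start $\vartheta_I$ at $P_I\theta_*$. Update it by (1), with the network's own samples and triggers, but retain only the terms with $k_\pm\in I$ and project onto $\Omega_I$. The *prototype* of $I$ is
$$f_I(x,k)=\mathbf 1\{k\in I\}\,(\vartheta_I\cdot z_k)_+ .$$
We also set $f_\emptyset=0$.

The prototypes serve only the analysis, and all neurons share them.

**Definition 3 (Defect).** With $\|\cdot\|_2$ the $L^2$ norm over $x$, the defect of a neuron is
$$\Delta=\min_{I\text{ a face or }\emptyset}\ \sum_{k=1}^C\big\|(\theta\cdot z_k)_+-f_I(\cdot,k)\big\|_2^2 .$$

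## IV. Collapse of the First Layer

### A. Definitions and Assumptions

**Assumption 1 (Features).** Given the past, $x^{(t)}$ has a fixed log-concave law with bounded support. The second-moment matrix of $(x,1)$ has eigenvalues in $[1/\kappa,\kappa]$.

**Assumption 2 (Steps).** We have $B\ge2$ and $|\theta^{(1)}|\le B$. The steps $\eta_t\in(0,1]$ are deterministic.

**Assumption 3 (Coverage).** There is $\rho>0$ such that, for all $t$, $k$ and $x$,
$$\omega_k^{(t)}(x):=\Pr\big(\chi^{(t)}=1,\ k\in\{k_+,k_-\}\mid\text{past},\,x^{(t)}=x\big)\ge\rho .$$

With uniform negative sampling, offline training satisfies Assumption 3 with $\rho=1/(C-1)$, even for noiseless labels. Online, it holds with $\rho=\rho_0/(C-1)$ if every possible prediction triggers an update with conditional probability at least $\rho_0$. The label law may otherwise change arbitrarily over time.

Call a pair of random variables $(\omega,\tau)$ *admissible* if $\rho\le\omega\le1$ and $|\tau-1|\le\varepsilon$. Since $\varphi_\tau$ is affine in $\tau$, the gradient term in (1) has conditional mean
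$$F(\theta)=\sum_kF_k(\theta),\qquad F_k(\theta)=\mathbb E\big[\omega_k\,\varphi_{\tau_k}(\theta\cdot z_k)\,z_k\big],$$
for admissible functions $\omega_k(x),\tau_k(x)$ determined by the past. For a prototype, the mean is $F_I=\sum_{k\in I}F_k$. All our estimates are uniform over admissible pairs, so we never need to track the trigger or the later layers. We write $\mu_k=\mathbb E(\theta\cdot z_k)_+$.

### B. Preliminary Lemmas

In Lemmas 1–3, $p,p',\xi$ are affine functions of $x$, the pair $(\omega,\tau)$ is admissible, and $\sigma_0>0$ depends only on $\rho$.

**Lemma 1 (Active Part).** For an absolute constant $c_1>0$,
$$\mathbb E[p_+(p-1)^2]\ge c_1\min\{1,\|p-1\|_2^2\}\,\mathbb Ep_+ .$$

**Lemma 2 (Restoring Force).** Let $p=1+o+\xi$ with $o$ constant. If $\max\{\varepsilon,\|\xi\|_2\}\le\sigma\le\sigma_0$ and $|o|\ge3\sigma/\rho$, then
$$\operatorname{sgn}(o)\,\mathbb E[\omega\varphi_\tau(p)]\ge\sigma\,\mathbb Ep_+ .$$

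**Lemma 3 (Local Contraction).** If $\varepsilon$, $\|p-1\|_2$ and $\|p'-1\|_2$ are at most $\sigma_0$, then
$$\mathbb E\big[\omega(\varphi_\tau(p)-\varphi_\tau(p'))(p-p')\big]\ge\rho\|p-p'\|_2^2 .$$

Call a label set $I$ a *flat* if it contains every $k$ with $(y_k,1)\in\operatorname{span}\{(y_j,1):j\in I\}$. Its *rank* is the dimension of this span. The empty set, singletons and faces are flats.

There are constants $0<c_0\le1\le K_0$, depending only on $\kappa$ and the codes, such that $\|v\cdot z_k\|_2\le K_0|v|$ for all $v,k$, and, for every nonempty flat $I$,
$$\sum_{k\in I}\|v\cdot z_k\|_2^2\ge c_0^2|v|^2\quad(v\in U_I),\qquad |Q_Iz_k|\ge c_0\quad(k\notin I).$$
Note that $Q_Iz_k$ does not depend on $x$ when $I\neq\emptyset$.

Fix $A\ge12CK_0/(\rho c_0^2)$ with $\rho c_1c_0^2A^2\ge12$. Put $r_\emptyset=0$, put $r_I=A^{\operatorname{rank}I}\varepsilon$ for the other flats, and let $r=\max_Ir_I$. Choose $T_0$ so that $T\ge T_0$ implies
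$$3K_0r\le\min\{\sigma_0,1/2\}.\tag{2}$$
Thus $T_0$ depends only on $\rho$, $\kappa$ and the codes.

With $u=\theta-\theta_*$, define for each flat
$$W_I(\theta)=|Q_Iu|^2+r_I^2 .$$
Call $I$ *leading* at $\theta$ if $W_I\ge\max_JW_J-\varepsilon^2$.

**Lemma 4 (Leading Flats).** Let $T\ge T_0$ and let $I$ be leading. Then:

(a) $|P_Iu|\le2r_I$, and $\mu_k\ge1/2$ for $k\in I$.

(b) $\langle F(\theta),Q_Iu\rangle\ge\varepsilon^2\sum_{k\notin I}\mu_k$.

(c) If $\mu_k\le1/4$ for all $k\notin I$, then $I$ is a face or is empty.

For a function $\Phi$ of $\theta$ and the prototype parameters, write
$$\dot\Phi=\langle\nabla_\theta\Phi,F(\theta)\rangle+\sum_I\langle\nabla_{\vartheta_I}\Phi,F_I(\vartheta_I)\rangle$$
for its mean rate of decrease.

**Lemma 5 (Lyapunov Function).** Let $T\ge T_0$. There is a smooth $\Phi\ge0$ such that $\dot\Phi\ge\Delta$ for all admissible pairs, whenever $|\theta|\le B$ and all $\vartheta_I\in\Omega_I$. The projections in (1) and Definition 2 do not increase $\Phi$.

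### C. Collapse Theorems

The argument has three steps. 1) **Selection:** a smoothed maximum of the $W_I$ decreases until the neuron is silent outside a leading flat. 2) **Geometry:** that flat must be a face or empty. 3) **Contraction:** on a face, the neuron approaches the prototype.

**Theorem 1 (Online Collapse).** Let Assumptions 1–3 hold and let $T\ge T_0$. Every first-layer neuron satisfies, for all $N$,
$$\sum_{t=1}^N\eta_t\,\mathbb E\Delta^{(t)}\le K\Big(1+\sum_{t=1}^N\eta_t^2\Big).$$
The constant $K$ depends only on $\rho$, $T$, $B$, the codes and the law of $x$.

**Corollary 1 (Constant and Decreasing Steps).** For a constant step $\eta$,
$$\frac1N\sum_{t=1}^N\mathbb E\Delta^{(t)}\le K\Big(\frac1{\eta N}+\eta\Big).$$
If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $\Delta^{(t)}\to0$ almost surely.

At a fixed learning rate $\alpha$, we have $\eta=4T\alpha/M$. The long-run defect is therefore $O(1/M)$, so widening the layer tightens the bound.

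For the offline problem, fix any joint law of features and labels, and use uniform negatives. A *stationary neuron* is the function $(x,k)\mapsto(\theta\cdot z_k)_+$ at a zero $\theta$ of the gradient of the population loss. We identify functions that agree almost surely.

**Theorem 2 (Stationary Neurons).**

(a) Let Assumption 1 hold and let $T\ge T_0$, with $\rho=1/(C-1)$. There are exactly $n$ nonzero stationary neurons. For each face $I$, exactly one has $\{k:\mu_k>0\}=I$, and it is realized by a local minimum.

(b) Let $C=2$ and $T\ge9$, and let $x$ have any log-concave density symmetric about its mean. There are at most three nonzero stationary neurons.

(c) In either setting, if all classes have the same feature mean, every stationary neuron is independent of $x$. The bound in (b) is then attained.

**Remark 1 (A Lower Bound on $T$ Is Needed).** Take $T=2$, $C=2$ and $x$ uniform on the unit disc. Assign label 1 exactly when $|x|>1-s$, and silence label 2 by its free offset. Up to a constant, the loss is $\mathbb E[h^4-2\tau h^2]$, with $\tau=2\cdot\mathbf 1\{|x|>1-s\}$.

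Constant outputs achieve at best $-O(s^2)$, whereas $h=(x_1-1+s)_+/s$ achieves $-\Omega(s^{3/2})$. Negative sublevel sets are compact, because on them $\Pr(h>0)$ is bounded below and $\mathbb Eh^4$ is bounded above. For small $s$ there is therefore a nonconstant minimizer. Its rotations give infinitely many stationary neurons.

## V. Applications

### A. A Bottleneck for All Later Layers

Let $\mathcal R_n$ be the infimum of the probability of an error of at least $\delta$, over all predictors that see only $n$ linear functions of $x$. Call a prediction a *$\gamma$-success* if its error is below $\delta$ and its goodness exceeds that of every other label by at least $\gamma>0$.

**Corollary 2 (Accuracy Limit).** In Theorem 1, suppose that the labeled samples are i.i.d. Let the later layers be updated by any rule that keeps their parameters uniformly bounded. Then
$$\Pr(\gamma\text{-success at time }t)\le1-\mathcal R_n+\frac{K'}{\gamma^2}\sum_{j=1}^M\mathbb E\Delta_j^{(t)},$$
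where $K'$ may depend on the architecture but not on $t$ or $\gamma$. For the decreasing steps of Corollary 1, the last term tends to zero.

*Proof.* Replace each first-layer neuron by its nearest prototype, and call the resulting goodness $\tilde G$. Given the past, $\tilde G$ depends on $x$ through $n$ linear functions. Its prediction therefore has error below $\delta$ with probability at most $1-\mathcal R_n$.

Goodness is Lipschitz in the first-layer outputs on bounded sets, so $\sum_k\|G(\cdot,k)-\tilde G(\cdot,k)\|_2^2\le(K'/4)\sum_j\Delta_j$. On a $\gamma$-success, the two predictions agree unless $\max_k|G-\tilde G|\ge\gamma/2$. Markov's inequality gives the bound, and bounded convergence gives the limit. ∎

### B. XOR

Let $x$ be uniform on $[-1,1]^d$, $d\ge2$, with label $\operatorname{sgn}(x_1x_2)$. Both class means vanish. By Theorem 2, for $T\ge9$, every network with a stationary first layer has error exactly $1/2$. This holds for every width and depth, whichever optimizer found the stationary point.

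### C. Outage Prediction

Let $x$ be a standard Gaussian vector of $d\ge4$ fading coefficients, conditioned on $|x|\le d$. Declare an outage when $|x|^2\le s_d$, the median of $\chi_d^2$. Code outage by $y=1$ and its absence by $y=0$. Flip the label with probability $\rho\in(0,1/2)$, and update on every mistake. Assumptions 1 and 3 hold with $\kappa=2$, so one threshold $T_0$ serves for all $d$.

The $2d+1$ neurons $(\pm x_i-dy)_+$ and $(\sqrt{s_d}\,y)_+$ have goodness $|x|^2$ at $y=0$ and $s_d$ at $y=1$. This one-layer network attains the Bayes error $\rho$.

In contrast, $\mathcal R_3\ge1/2-O(d^{-1/2})$. To see this, drop the conditioning, which changes probabilities by at most $1/d$. Given a three-dimensional orthogonal projection with squared norm $S$, the outage probability is $\Pr(\chi^2_{d-3}\le s_d-S)$. This has mean $1/2$ and is $O(d^{-1/2})$-Lipschitz in $S\sim\chi^2_3$. Label flips only bring it closer to $1/2$.

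Now start from the Bayes-optimal network, with $B\ge d+1$, $T\ge T_0$ and the decreasing steps of Corollary 1. For every $\gamma>0$,
$$\limsup_{t\to\infty}\Pr(\gamma\text{-success at time }t)\le\tfrac12+O(d^{-1/2}).$$
This loss of accuracy occurs without any distribution shift.

**Remark 2 (Pooling).** On this task, every offline stationary neuron ignores $x$ when $T\ge9$. Suppose instead that the quadratic loss is applied to the layer's mean squared activation $g_k$, giving $\sum_k\mathbb E(g_k-\tau_k)^2$. A layer that ignores $x$ has loss at least $\sum_k\operatorname{Var}\tau_k$.

With four neurons, assign two to each label. The outputs $\sqrt2(b\pm sx_1)$ on the non-outage label give $g_k=b^2+s^2x_1^2$. For that label $\operatorname{Cov}(\tau_k,x_1^2)>0$, so matching the means and taking $s$ small beats this bound. Thus the pooled loss rewards the use of $x$.

## VI. Conclusion

Under the stated conditions, the label encoding limits the number of first-layer neurons that the per-neuron quadratic loss can sustain. For scalar labels that number is three.

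The constant $T_0$ is not optimized, and the value $9$ is proved only for stationary points with two labels and symmetric features. The online theorem covers SGD, but not Adam or sign updates. Corollary 2 does not control predictions with vanishing margins, and Theorem 2 concerns population losses. In particular, the ten-label simulations of [1] lie outside our hypotheses. Whether sign updates cause the same collapse remains open.

## Appendix A: One-Dimensional Estimates

We use four standard facts. In this appendix, $c$ and $K$ denote positive absolute constants.

- **(F1)** A real affine function of a log-concave vector is constant or has a log-concave density [14].
- **(F2)** A log-concave density $g$ with mean $m$ and standard deviation $s$ satisfies $g\le1/s$ and $g(m)\ge1/(8s)$ [15, Lemma 5.5]. Concavity of $\log g$ then gives $g(t)\le Kg(m)e^{-c|t-m|/s}$. In particular, $\|\xi\|_4\le K\|\xi\|_2$ for log-concave $\xi$.
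- **(F3)** Translates of a log-concave density have monotone likelihood ratio [14]. Hence the law $\nu_p(dt)=t_+\Pr(p\in dt)/\mathbb Ep_+$, where defined, increases stochastically when a positive constant is added to $p$.
- **(F4)** A symmetric log-concave variable of variance $\sigma^2$ is a mixture of uniform laws on intervals $[-a,a]$ [16]. Its fourth moment is at most $6\sigma^4$ [17].

**Proof of Lemma 1.** The cases of constant $p$ and of $\mathbb Ep_+=0$ are immediate. Otherwise, let $f$ be the density of $p$. The density $g(t)=t_+f(t)/\mathbb Ep_+$ of $\nu_p$ is log-concave. Let $m$ and $s$ be its mean and standard deviation, and put
$$S^2=(m-1)^2+s^2=\mathbb E[p_+(p-1)^2]/\mathbb Ep_+ .$$
It suffices to show that $\|p-1\|_2\le KS$ when $S$ is below a small absolute constant. We may therefore assume $m\in[3/4,5/4]$.

For $t\ge1/2$, (F2) gives
$$\frac{f(t)}{f(m)}=\frac mt\,\frac{g(t)}{g(m)}\le3Ke^{-c|t-m|/s}.$$
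For small $S$, the right side at $t=1/2$ is at most $e^{-c(m-1/2)/(2s)}$. By concavity of $\log f$, we get $f(t)/f(m)\le e^{-c(m-t)/(2s)}$ for all $t\le1/2$.

Also $\mathbb Ep_+\le m$ by Cauchy–Schwarz, so $f(m)\le g(m)\le1/s$. Integrating these bounds gives $\mathbb E(p-m)^2\le Ks^2$, which proves the claim. ∎

**Proof of Lemma 2.** First let $|o|=3\sigma/\rho$, and put $q=o+\xi$. Treating $q\ge-1$ and $q<-1$ separately gives
$$|\varphi_\tau(1+q)-2q+(\tau-1)|\le4q^2+|q|^3+\varepsilon^2 .$$
By (F2), the right side has mean at most $\sigma$ if $\sigma_0$ is small. Therefore
$$\operatorname{sgn}(o)\,\mathbb E[\omega\varphi_\tau(p)]\ge2\rho|o|-2\sigma-\varepsilon-\sigma\ge2\sigma\ge\sigma\,\mathbb Ep_+,$$
since $\mathbb Ep_+\le2$ for small $\sigma_0$.

For general $o$, let $a_-(t)$ and $a_+(t)$ be the minimum and maximum of $\omega(t^2-\tau)$ over admissible values. Both are nondecreasing on $[0,\infty)$. Applying the first case to the extremizing pairs gives $\int a_-\,d\nu_p\ge\sigma$ at $o=3\sigma/\rho$, and $\int a_+\,d\nu_p\le-\sigma$ at $o=-3\sigma/\rho$. By (F3), these inequalities persist as $|o|$ grows. They imply the claim, which is trivial when $\mathbb Ep_+=0$. ∎

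**Proof of Lemma 3.** For $t\ne0$,
$$\varphi_\tau'(t)=(3t^2-\tau)\mathbf 1\{t>0\}\ge2-\varepsilon-6|t-1| .$$
Put $\xi=p-p'$ and integrate between $p'$ and $p$. The left side of the lemma is at least
$$\rho(2-\varepsilon)\|\xi\|_2^2-3\,\mathbb E\big[(|p-1|+|p'-1|)\xi^2\big]\ge\rho(2-\varepsilon)\|\xi\|_2^2-6\sigma_0\|\xi\|_4^2 .$$
Apply (F2) and take $\sigma_0$ small. ∎

## Appendix B: Analysis of the Online Iteration

**Proof of Lemma 4.** Note that $W_I=|u|^2-|P_Iu|^2+r_I^2$.

(a) Comparison with $W_\emptyset$ gives $|P_Iu|^2\le r_I^2+\varepsilon^2\le4r_I^2$ for nonempty $I$. For such $I$, write
$$\theta\cdot z_k=1+o_k+\xi_k,\qquad o_k=u\cdot Q_Iz_k,\qquad\xi_k=P_Iu\cdot z_k .\tag{3}$$
The number $o_k$ is an affine function of $y_k$ and vanishes for $k\in I$. By (2), $\|\xi_k\|_2\le2K_0r_I\le1/2$. Hence $\mu_k\ge1/2+o_k$, which proves (a).

(c) For nonempty $I$, the same inequality gives $o_k<0$ whenever $\mu_k\le1/4$. Thus $I$ is a face.

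(b) Labels in $I$ contribute zero. Fix $k\notin I$, and let $J$ be the smallest flat containing $I\cup\{k\}$. Its rank is one more than that of $I$. Since $I$ is leading,
$$|P_Ju|^2-|P_Iu|^2\ge r_J^2-r_I^2-\varepsilon^2\ge r_J^2/4.\tag{4}$$
Put $p=\theta\cdot z_k$.

If $I=\emptyset$, then $J=\{k\}$, and (4) gives $\min\{1,\|p-1\|_2\}\ge c_0A\varepsilon/2$. For $p>0$,
$$(p^2-\tau)(p-1)\ge(p-1)^2-\varepsilon|p-1|\ge\tfrac12\big((p-1)^2-\varepsilon^2\big).$$
By Lemma 1 and the choice of $A$,
$$\langle F_k,u\rangle\ge\tfrac12\big(\rho c_1c_0^2A^2/4-1\big)\varepsilon^2\mu_k\ge\varepsilon^2\mu_k .$$

If $I\ne\emptyset$, then $U_J=U_I\oplus\mathbb R\,Q_Iz_k$. The left side of (4) equals $o_k^2/|Q_Iz_k|^2$, so $|o_k|\ge c_0Ar_I/2$. Lemma 2 therefore applies to (3) with $\sigma=2K_0r_I$, and
$$\langle F_k,Q_Iu\rangle=o_k\,\mathbb E[\omega_k\varphi_{\tau_k}(p)]\ge|o_k|\sigma\mu_k\ge\varepsilon^2\mu_k .$$
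Summing over $k\notin I$ proves (b). ∎

**Proof of Lemma 5.** Constants may now depend on the quantities listed in Theorem 1.

1) **Selection.** Let $\zeta_I$ be independent variables with a smooth density supported in $(0,\varepsilon^2)$. Define
$$V(\theta)=\mathbb E_\zeta\max_{I\text{ flat}}\big(W_I(\theta)+\zeta_I\big).$$
This is a mollified maximum of smooth functions, so it is smooth. Its gradient is $2\sum_I\pi_IQ_Iu$, where $\pi_I$ is the probability that $I$ attains the maximum. Only leading flats have $\pi_I>0$. Lemma 4(b) gives
$$\dot V\ge2\varepsilon^2\psi,\qquad\psi:=\min_{I\text{ leading}}\sum_{k\notin I}\mu_k .\tag{5}$$

2) **Geometry.** Let $S_I$ consist of the points $|\theta|\le B$ where $I$ is leading and $\sum_{k\notin I}\mu_k\le1/4$. These sets are compact and cover $\{\psi\le1/4\}$ in the ball. By Lemma 4(a), $I=\{k:\mu_k\ge1/2\}$ on $S_I$. So the sets are disjoint, and $\psi=\sum_{k\notin I}\mu_k$ on $S_I$. By Lemma 4(c), only faces and $\emptyset$ occur.

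For each face, choose a smooth $\lambda_I\ge0$ with compact support in $\{|P_Iu|<3r\}$. Require it to equal $1$ near $S_I$ and $0$ near every other $S_J$. Define
$$D=\sum_{I\text{ face}}\lambda_I(\theta)\,|P_I\theta-\vartheta_I|^2 .$$

3) **Contraction.** By (2) and Lemma 3,
$$\langle F_I(\vartheta)-F_I(\vartheta'),\vartheta-\vartheta'\rangle\ge\rho c_0^2|\vartheta-\vartheta'|^2\qquad(\vartheta,\vartheta'\in\Omega_I).\tag{6}$$
Since $x$ and $\theta$ are bounded, both $|F_k(\theta)|$ and $\mathbb E(\theta\cdot z_k)_+^2$ are at most $K\mu_k$.

Let $\theta\in S_I$ for a face $I$. The cutoffs are locally constant there, $P_I\theta\in\Omega_I$, and $F_I(\theta)=F_I(P_I\theta)$. Hence
$$\dot D\ge2\rho c_0^2|P_I\theta-\vartheta_I|^2-K\psi,\qquad\Delta\le K\big(|P_I\theta-\vartheta_I|^2+\psi\big).$$
On $S_\emptyset$ we have $\dot D=0$ and $\Delta\le K\psi$. Elsewhere $\psi>1/4$, while $\Delta$ and $\dot D$ are bounded. Thus $\Delta\le K_1\dot D+K_2\psi$ throughout, for suitable $K_1,K_2>0$. By (5), the function $\Phi=K_1D+\Lambda V$ satisfies $\dot\Phi\ge\Delta$ for all large $\Lambda$.

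4) **Projections.** Project the prototypes first. If $\lambda_I(\theta)>0$, then $P_I\theta\in\Omega_I$, so projecting $\vartheta_I$ onto $\Omega_I$ does not increase $D$.

Next project $\theta$. For $|\theta|\ge2$, Lemma 4(a) gives
$$\langle\nabla V,\theta/|\theta|\rangle\ge2(|\theta|-1)-4r\ge1 .$$
Since $\nabla_\theta D$ is bounded, $\Phi$ increases radially outside the ball once $\Lambda$ is large. So $\Pi$ does not increase it. ∎

**Proof of Theorem 1.** Before projection, all increments have norm at most $K\eta_t$, and the parameters remain in a fixed compact set. Taylor's formula and Lemma 5 give
$$\mathbb E[\Phi^{(t+1)}\mid\text{past}]\le\Phi^{(t)}-\eta_t\Delta^{(t)}+K\eta_t^2 .$$
Take expectations and sum, using $\Phi\ge0$ and $\Phi^{(1)}\le K$. ∎

**Proof of Corollary 1.** The first claim is immediate. For the second, $\sum_t\eta_t\Delta^{(t)}<\infty$ almost surely, so $\liminf\Delta^{(t)}=0$. Moreover, $|\Delta^{(t+1)}-\Delta^{(t)}|\le K\eta_t\to0$. Every sufficiently late passage from below $a>0$ to above $2a$ thus adds at least $a^2/(2K)$ to the sum. Only finitely many such passages can occur. ∎

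## Appendix C: Proof of Theorem 2

Write $q_k(x)=\Pr(k_+=k\mid x)$. Offline,
$$\omega_k=q_k+\frac{1-q_k}{C-1},\qquad\omega_k\tau_k=(1+\varepsilon)q_k+(1-\varepsilon)\frac{1-q_k}{C-1}.\tag{7}$$
Let $\mathcal L_I(\theta)=\sum_{k\in I}\mathbb E\big[\omega_k((\theta\cdot z_k)_+^2-\tau_k)^2\big]$, so that $\nabla\mathcal L_I=4F_I$. Up to scaling and a constant, the population loss is $\mathcal L_{\{1,\dots,C\}}$.

### A. Part (a)

Fix a face $I$. At a boundary point $\vartheta=P_I\theta_*+v$ of $\Omega_I$, inequality (6) gives
$$\langle F_I(\vartheta),v\rangle\ge\rho c_0^2|v|^2-CK_0\varepsilon|v|>0,\tag{8}$$
because $|v|\ge3A\varepsilon$. So $\mathcal L_I$ has an interior minimizer $\vartheta_I^\circ$ in $\Omega_I$. By (6), it is the only zero of $F_I$ there. By (2), its mean output is at least $1/2$ on each label in $I$.

Add to its preactivation a large multiple of the affine function in Definition 1. This changes nothing on $I$. Since $x$ is bounded, it silences the other labels throughout a neighborhood in parameter space. The result is a local minimum of the population loss, and different faces give different neurons.

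Conversely, let $F(\theta)=0$. Apply Lemma 5 with $B\ge\max\{2,|\theta|\}$ and $\vartheta_I=\vartheta_I^\circ$. Then $\dot\Phi=0$, so $\Delta=0$. ∎

### B. Part (b)

Here $\omega_k=1$ and $7/9\le\tau_k\le11/9$. Write the preactivations as $p_k=b_k+\xi$, where $\xi=w\cdot(x-\mathbb Ex)$ has variance $\sigma^2$. The parameters $w,b_1,b_2$ vary independently. Call a label *live* if $\mu_k>0$. We first show that every nonzero stationary neuron satisfies
$$\sigma\le0.18,\qquad b_k\ge0.82\ \text{ for every live }k.\tag{9}$$

1) **Stationarity.** Differentiating in $b_k$ and $w$ gives $\mathbb E\varphi_{\tau_k}(p_k)=0$ and $\sum_k\mathbb E[\varphi_{\tau_k}(p_k)(p_k-1)]=0$. Choose a live label whose term in this sum is nonpositive, and drop its index. Put $h=p_+$ and $H_j=\mathbb Eh^j$.

The first identity gives $H_3\ge\frac79H_1$, as it does for every label. Pointwise,
$$\varphi_\tau(p)(p-1)\ge h\big[(h+1)(h-1)^2-\varepsilon|h-1|\big]\ge h^2(h-1)^2-\varepsilon^2h/4 .$$
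Therefore $H_4-2H_3+H_2\le H_1/81\le H_3/63$. In particular, $2\sqrt{H_2H_4}\le(2+1/63)H_3$. It follows that
$$\Gamma:=\min_c\mathbb E[h^2(h-c)^2]=H_4-\frac{H_3^2}{H_2}\le\min\Big\{\frac{H_1}{81},\frac{H_4}{63}\Big\}.\tag{10}$$

2) **Lower bounds.** We claim that
$$\Gamma\ge(H_4-b_+^4)/16,\qquad\Gamma\ge b_+^2\sigma^2/2.\tag{11}$$
The left side is concave in the law of $\xi$, and the right sides are affine in it. By (F4), it suffices to treat $\xi$ uniform on $[-a,a]$, where $\sigma^2=a^2/3$. The cases $a=0$ and $a+b\le0$ are trivial.

If $0<a\le b$, then
$$\Gamma=\frac{a^2(5b^4-2a^2b^2+a^4)}{15(b^2+a^2/3)}\ge\frac{a^2b^2}5,\qquad H_4-b^4\le\frac{11}5a^2b^2 .$$
If $a>|b|$, then $\Gamma=H_4/16=(a+b)^5/(160a)$. For $b>0$, the arithmetic-geometric mean inequality gives $(a+b)^5\ge\frac{3125}{108}a^3b^2$, so $\Gamma\ge a^2b^2/6$. This proves (11).

3) **Localization.** By (10) and (11), $b>0$ and $H_4\le\frac{63}{47}b^4$. Hence $\Gamma\le b^4/47$ and $\sigma^2\le2b^2/47$.

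For any $b>0$, the negative part of $p=b+\xi$ satisfies $p_-\le\xi^2/(4b)$ and $p_-^3\le27\xi^4/(256b)$. With (F4), this yields
$$b\le H_1\le b+\frac{\sigma^2}{4b},\qquad\frac{H_3}{H_1}\le b^2+3\sigma^2+\frac{\sigma^4}{b^2}.\tag{12}$$
For the chosen label, we obtain $7/9\le1.13\,b^2$ and $H_1\le1.02\,b$. Thus $b\ge0.82$, and (10) and (11) give
$$\sigma^2\le\frac{2H_1}{81b^2}\le\frac{2.04}{81\cdot0.82}<0.18^2 .$$

Suppose some live label had $b_k<0.82$. Its ratio $H_3/H_1=\int t^2\,d\nu_{p_k}$ would, by (F3), be at most the value at offset $0.82$. By (12), that value is below $0.772<7/9$, a contradiction. This proves (9).

4) **Uniqueness.** Let $\theta,\theta'$ be stationary with the same live set $I$. Then
$$\sum_{k\in I}\mathbb E\big[(\varphi_{\tau_k}(p_k)-\varphi_{\tau_k}(p_k'))(p_k-p_k')\big]=0.\tag{13}$$
Fix $k\in I$ with $p_k\ne p'_k$, and put $v=(p_k-p_k')/\|p_k-p_k'\|_2$. By (9), any convex combination $p$ of $p_k$ and $p_k'$ has mean at least $0.82$ and standard deviation at most $0.18$.

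Central third moments vanish by symmetry, and $(\mathbb Ev)^2+\operatorname{Var}v=1$. Therefore
$$\mathbb E[v^2p]=\mathbb Ep+2\,\mathbb Ev\,\operatorname{Cov}(v,p)\ge0.82-0.18=0.64 .$$
Jensen's inequality under the weight $v^2$ gives
$$\mathbb E[v^2\varphi_{\tau_k}'(p)]\ge3(0.64)^2-11/9>0 .$$
Integrating along the segment shows that the $k$-th term of (13) is positive. Hence $p_k=p_k'$ for all $k\in I$. There are only three nonempty live sets. ∎

### C. Part (c)

If the class means agree, each $q_k$ is uncorrelated with $x$. By (7), so are $\omega_k$ and $\omega_k\tau_k$. At any parameter with zero feature weights, the feature component of $F_I$ therefore equals $\mathbb Ex$ times its bias component.

In setting (a), minimize $\mathcal L_I$ over the points of $\Omega_I$ with zero feature weights. By (8), the minimizer is relatively interior, so the code and bias components of $F_I$ vanish. The feature component then vanishes too. The minimizer is thus $\vartheta_I^\circ$.

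In setting (b), fix a nonempty $I$. Take $w=0$, with $b_k=\sqrt{\mathbb E\tau_k}$ for $k\in I$ and $b_k=-1$ otherwise. This point is stationary with live set $I$. By uniqueness, these three points give all the nonzero stationary neurons. ∎
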